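\documentclass{amsart}
\usepackage{a4wide,amssymb}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Consensus-based optimization for tensor PCA]{Consensus-based optimization solves third-order tensor PCA at signal-to-noise ratio of order $d^{3/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Consensus-based optimization; global optimization; interacting system; tensor PCA}
\subjclass{60K35, 62H25, 90C26, 90C56}

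\begin{document}

\begin{abstract}
We prove that consensus-based optimization (CBO), in its original form with a regularized Heaviside factor, approximates the global minimizer of the least-squares loss of third-order tensor PCA in polynomial time once the signal-to-noise ratio exceeds a constant times $d^{3/4}$. This is the conjectured threshold exponent for all polynomial-time algorithms, whereas the exponent known for Langevin dynamics is $1$. The result concerns the Euler--Maruyama scheme in large dimension $d$, with a signal of unit norm, $d^5$ agents started around the origin, $d^2$ steps, and explicit time-independent parameters that include a precisely tuned diffusion coefficient. It extends to every deterministic noise tensor with small injective norm and partial trace, for all signals outside a set of vanishing measure. The proof shows that the swarm carries out a continuation method whose smoothing radius is selected by the Heaviside factor.
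\end{abstract}

\maketitle

\section{Introduction}

High-dimensional inference often leads to objective functions on which local search makes no useful progress. A long-standing hope in {\em swarm intelligence} is that communicating agents can succeed in such landscapes where a single thermal walker, as in {\em simulated annealing} \cite{KGV}, does not. Pinnau, Totzeck, Tse and Martin \cite{PTTM} give this motivation for {\em consensus-based optimization} (CBO). Their agents drift towards a Gibbs-weighted average and diffuse in proportion to their distance from it. A regularized Heaviside function $H^\e$ weakens the drift of agents that are better than the average.

The convergence theory of CBO now covers the mean-field equation \cite{CCTT,FKR} and the time-discrete particle scheme \cite{BRV1}. Most of it replaces $H^\e$ by $1$; see the survey \cite{Totzeck}. These results apply to very general objectives, and the number of agents they require may accordingly grow exponentially with the dimension. Better bounds are available under separability assumptions (see \cite{BRV2}, and also \cite{FR}). They leave open whether a swarm of polynomial size can solve a standard high-dimensional problem in a regime where thermal dynamics is slow.

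A natural test is {\em tensor principal component analysis} (PCA) \cite{RM}. One observes
\begin{equation}\label{eq:pca}
 u^{\otimes 3}+\beta^{-1}W,
\end{equation}
where $u\in\rr^d$ is an unknown unit vector and the $d^3$ entries of $W$ are independent standard Gaussians. The maximum likelihood estimator is close to $u$ when $\beta\gg d^{1/2}$. Spectral and sum-of-squares methods succeed from about $\beta=d^{3/4}$ on \cite{HSS}, and there is strong evidence that no polynomial-time algorithm improves this exponent \cite{HKPRSS,KWB}. Local dynamics does worse. Ben Arous, Gheissari and Jagannath \cite{BGJ} showed that Langevin dynamics on the sphere, at fixed temperature, recovers $u$ if $\beta\ge d^{1+\delta}$. If $\beta\le d^{1-\delta}$, it needs stretched exponential time for a natural class of initial laws.

This paper has two aims:
\begin{enumerate}
\item[(i)] To prove that the particle scheme of \cite{PTTM}, with explicitly tuned constant parameters and polynomially many agents started around the origin, locates the maximum likelihood estimator when $\beta\ge Cd^{3/4}$ and $d$ is large.
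\item[(ii)] To identify the mechanism, in which the usually discarded factor $H^\e$ controls the size of the swarm.
\end{enumerate}

The idea that smoothing the landscape lowers the threshold to $d^{3/4}$ is due to Anandkumar, Deng, Ge and Mobahi \cite{ADGM}, whose work is the closest to ours. They derive a partial-trace initialization from Gaussian continuation, and analyze the subsequent power iteration after injecting noise to restore independence. Biroli, Cammarota and Ricci-Tersenghi \cite{BCR} obtain the same exponent by averaging gradients over replicas, using arguments from statistical physics. Damian, Nichani, Ge and Lee \cite{DNGL} prove related results for online gradient descent on a smoothed loss. These algorithms are built to smooth and have access to derivatives. CBO is a general-purpose method that sees only function values, and we supply it with neither a smoothing schedule nor a data-dependent initialization.

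Links between CBO, gradient methods and evolution strategies appear in \cite{RKGF,FHKM}. Here such a link is needed with high precision, since the signal initially contributes only a fraction of order $d^{-3/4}$ to the variation of the objective across the swarm. To our knowledge, the result is the first to show that CBO attains the conjectured computational threshold of an inference problem for which Langevin dynamics does not.

Section~\ref{sec:model} states the result and explains the mechanism. Section~\ref{sec:particles} reduces the particle system to a recursion for its mean, which is analyzed in Section~\ref{sec:det}. Section~\ref{sec:concl} concludes.

\section{The CBO Algorithm for Tensor PCA}\label{sec:model}

For a symmetric tensor $S$ of order three, let $S[x,y,z]$ be the associated trilinear form and $S[x,y]$ the vector representing $S[x,y,\cdot]$. We write $\|S\|_F$ for the Frobenius norm and set
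\[
 \|S\|=\sup_{|x|=|y|=|z|=1}S[x,y,z],\qquad \tr S=\sum\nolimits_{j=1}^d S[\mathbf e_j,\mathbf e_j]\in\rr^d .
\]
Let $T=u^{\otimes3}+Z$, where $|u|=1$ and the symmetric tensor $Z$ satisfies
\begin{equation}\label{eq:Z}
 \|Z\|\le c_0d^{-1/4},\qquad |\tr Z|\le c_0d^{1/4},\qquad c_0=10^{-7}.
\end{equation}
The objective is the least-squares loss on $\rr^d$,
\begin{equation}\label{eq:f}
 f(x)=\tfrac16\|T-x^{\otimes3}\|_F^2=\tfrac16|x|^6-\tfrac13T[x,x,x]+\text{const},
\end{equation}
whose gradient is $\nabla f(x)=|x|^4x-T[x,x]$.

The Euler--Maruyama scheme of \cite{PTTM}, with drift parameter $\lambda$, noise parameter $\sigma$ and step $\Delta t$, is
\begin{subequations}\label{eq:cbo}
\begin{gather}
 X^i_{k+1}=X^i_k-\tau\,(X^i_k-v_k)\,H^\e\big(f(X^i_k)-f(v_k)\big)+\kappa\,|X^i_k-v_k|\,\xi^i_{k+1},\\
 v_k=\frac{\sum_iX^i_k\,e^{-\alpha f(X^i_k)}}{\sum_i e^{-\alpha f(X^i_k)}},\qquad H^\e(x)=\frac12+\frac12\erf\Big(\frac x\e\Big),
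\end{gather}
\end{subequations}
for $i=1,\dots,N$. Here $\tau=\lambda\Delta t$, $\kappa^2=2d\sigma^2\Delta t$, and the $\xi^i_k$ are independent with law $\mathcal N(0,I/d)$. We fix any $\tau\in(0,1]$ and run $n$ steps with
\begin{equation}\label{eq:par}
\begin{gathered}
 N=d^5,\qquad n=d^2,\qquad \e=d^{-2/3},\qquad 0\le\alpha\le d^{2/3},\qquad X^i_0=d^{-1/4}\xi^i_0,\\
 \kappa^2=1-a^2,\qquad\text{where}\quad a=1-\tau H^\e(\psi),\quad \psi=\tfrac16d^{-3/2}.
\end{gathered}
\end{equation}
None of these choices depends on $u$ or $Z$.

\begin{theorem}\label{thm:main}
Let $\tau\in(0,1]$, let $d\ge d_0(\tau)$, and let $Z$ satisfy \eqref{eq:Z}. There is a set $\mathcal U_Z$ of unit vectors, of normalized measure at least $1-2\exp(-cd^{1/3})$ with $c>0$ absolute, such that the following holds for every $u\in\mathcal U_Z$. The function \eqref{eq:f} has a unique global minimizer $x_*$, and $|x_*-u|\le2\|Z\|$. With probability at least $1-d^{-10}$, the scheme \eqref{eq:cbo}--\eqref{eq:par} satisfies
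\[
 |v_n-x_*|\le d^{-1},\qquad \max\nolimits_i|X^i_n-x_*|\le 2d^{-3/4}.
\]
\end{theorem}

\begin{corollary}\label{cor:pca}
There is an absolute constant $C_0$ with the following property. Let $d\ge d_0(\tau)$ and $\beta\ge C_0d^{3/4}$, let $u$ be any unit vector, and let $T$ be the symmetrization of \eqref{eq:pca}. With probability at least $1-2d^{-10}$, the maximum likelihood estimator $x_*=\arg\min_{\rr^d}f$ is unique, and the scheme \eqref{eq:cbo}--\eqref{eq:par} satisfies $|v_n-x_*|\le d^{-1}$ and $|v_n-u|\le d^{-1/4}$.
\end{corollary}

\begin{proof}
Let $W^s$ be the symmetrization of $W$. For unit vectors $x,y,z$, the centered Gaussians $W^s[x,y,z]$ and $x\cdot\tr W^s$ have variances at most $1$ and $d$. A union bound over $\frac16$-nets of the sphere gives $\|W^s\|\le C\sqrt d$ and $|\tr W^s|\le Cd$ with probability at least $1-e^{-d}$. On this event $Z=W^s/\beta$ satisfies \eqref{eq:Z} if $C_0$ is large. The law of $W$ and the algorithm are rotation invariant, so the probability of success does not depend on $u$. Average over $u$ and apply Theorem~\ref{thm:main}.
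\end{proof}

\begin{remark}
The run uses $O(d^7)$ function values, which is far more costly than a spectral method. The point is the range of $\beta$ reached by the unmodified scheme. The statement is asymptotic, and we have not optimized the exponents in \eqref{eq:par}. The comparison with thermal dynamics rests on \cite{BGJ}; we prove no lower bound for annealing with a general cooling schedule.
\end{remark}

\subsection{The role of the Heaviside function}
This subsection is heuristic. In high dimension, one step multiplies $|X^i-v|^2$ by approximately $(1-\tau H^\e)^2+\kappa^2$. By \eqref{eq:par}, this factor exceeds one exactly when $f(X^i)-f(v)<\psi$. The agents therefore gather around a sphere centered at $v$ on which the average of $f-f(v)$ is about $\psi$. This resembles the success rule for step sizes in evolution strategies \cite{Rech}. Keeping only the sextic part of $f$, the radius $R$ of the sphere solves
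\[
 (|v|^2+R^2)^3-|v|^6=d^{-3/2}.
\]
It decreases from $d^{-1/4}$ at the origin to order $d^{-3/4}$ near $u$. Meanwhile, the mean of the swarm descends the average of $f$ over a ball of radius $R$. Averaging creates a force of about $(R^2/d)(u+\tr Z)$, which pushes the mean towards $u$ even at the origin, where $\nabla f$ and $\nabla^2f$ vanish.

\subsection{Notation and scales}
Constants $C,c>0$ depend only on $\tau$, and $C_q$ also on an exponent $q$. We write $A\lesssim A'$ or $A=\tO(A')$ if $|A|\le C(\log d)^CA'$, and $A\asymp A'$ if $c\le A/A'\le C$. Throughout, $d$ is large, and all terms $o(1)$ tend to zero uniformly as $d\to\infty$. Averages over the agents are denoted by $\av{g}=N^{-1}\sum_ig^i$.

Define the following functions of $x\in\rr^d$:
\[
 L=(|x|^6+d^{-3/2})^{1/6},\quad R=(L^2-|x|^2)^{1/2},\quad s=\frac R{\sqrt d},\quad B=s|\nabla f|+d^{-3/2},\quad \eta=\frac B\e .
\]
For a swarm centered at $x$, the quantity $s$ will be its width in a fixed direction, and $B$ the variation of $f$ across it. Since $R^2(L^4+L^2|x|^2+|x|^4)=d^{-3/2}$, we have
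\begin{equation}\label{eq:sc1}
 \tfrac13d^{-3/2}\le R^2L^4\le d^{-3/2},\quad R\le d^{-1/4}\le L,\quad d^{-3/4}LR^2\le d^{-3/2},\quad s\asymp d^{-5/4}L^{-2}.
\end{equation}
For $|x|\le3$ we have $|\nabla f|\le C|x|^2$ and $\|\nabla^2f\|\le C|x|$, and hence
\begin{equation}\label{eq:sc2}
 d^{-3/2}\le B\le Cd^{-5/4},\qquad d^{-5/6}\le\eta\le Cd^{-7/12},\qquad Ls^2\le d^{-7/4}.
\end{equation}
Moreover, $|\nabla\log L|+|\nabla\log R|\le C/L$. It follows that the scales {\em vary slowly}: moving a point with $|x|\le2$ by $\tO(s)$ changes each of $L,R,s,B,\eta$ by a factor $1+o(1)$. We omit their argument when all points under discussion are this close.

\section{The Particle System}\label{sec:particles}

Set
\[
 m_k=\av{X_k},\quad Y^i_k=X^i_k-v_k,\quad r^i_k=|Y^i_k|,\quad F^i_k=f(X^i_k)-f(v_k),\quad a^i_k=1-\tau H^\e(F^i_k).
\]
We write $\hat y=y/|y|$, with $\hat0=0$. The scheme reads
\begin{equation}\label{eq:step}
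 X^i_k-v_{k-1}=a^i_{k-1}Y^i_{k-1}+\kappa r^i_{k-1}\xi^i_k .
\end{equation}
This includes $k=0$ under the conventions $v_{-1}=Y^i_{-1}=0$, $a^i_{-1}=a$ and $\kappa r^i_{-1}=d^{-1/4}$. Let $\E_k$ be the conditional expectation given the noise up to time $k$, and put $J=\lceil\log^2d\rceil$.

\begin{definition}
A time $k\ge0$ is {\em regular} if, for all $i$,
\begin{enumerate}
\item[(R1)] $|v_k|\le2$;
\item[(R2)] $\frac12R(v_k)\le r^i_k\le2R(v_k)$;
\item[(R3)] $|v_k-v_{k-1}|\le s(v_{k-1})$ and $|F^i_k|\le1/d$.
\end{enumerate}
\end{definition}

At a regular time, $0\le a^i_k\le1-\tau/4$. We will show by induction that, with high probability, all times up to $n$ are regular.

\subsection{Typical realizations of the noise}
We use four standard facts; see \cite{Janson} for (P1), \cite{Ver} for (P2) and (P3), and \cite{Bur} for (P4).
\begin{enumerate}
\item[(P1)] A polynomial $P$ of degree at most three in Gaussian variables satisfies $\mathbb P(|P|>t\|P\|_{L^2})\le\exp(-ct^{2/3})$ for $t\ge2$.
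\item[(P2)] An $N\times d$ standard Gaussian matrix has operator norm at most $\sqrt N+\sqrt d+t$ with probability at least $1-2e^{-ct^2}$.
\item[(P3)] A $1$-Lipschitz function on the unit sphere of $\rr^d$ deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2}$.
\item[(P4)] Martingale differences $D_j$ in a Hilbert space satisfy $\|\sum_jD_j\|_{L^q}\le C_q(\sum_j\|D_j\|_{L^q}^2)^{1/2}$ for $q\ge2$.
\end{enumerate}
An event holds {\em with overwhelming probability} if its complement has probability $O(d^{-p})$ for every $p$. Uniform bounds of this kind survive polynomially many intersections.

With overwhelming probability, the following bounds hold for all agents $i$, all times $0\le k\le n$ and $-1\le j<l,l',l''\le n$, with $\xi_l=\xi^i_l$ in \eqref{eq:G3}:
\begin{gather}
 \big||\xi^i_k|^2-1\big|+|u\cdot\xi^i_k|+|\hat Y^i_{k-1}\cdot\xi^i_k|\lesssim d^{-1/2},\label{eq:G1}\\
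 \sup\nolimits_{|e|=1}\av{(e\cdot\xi_k)^2}\le2/d,\qquad |\av{r_{k-1}\xi_k}|\le2N^{-1/2}\max\nolimits_ir^i_{k-1},\label{eq:G2}\\
 \nabla f(v_j)\cdot\xi_l\lesssim\frac{|\nabla f(v_j)|}{\sqrt d},\qquad T[v_j,\xi_l,\xi_{l'}]\lesssim\frac{|v_j|}{d^{3/4}},\qquad T[\xi_l,\xi_{l'},\xi_{l''}]\lesssim\frac1{d^{3/4}}.\label{eq:G3}
\end{gather}
The first bound in \eqref{eq:G2} follows from (P2), and the others from (P1) after conditioning on the past. For \eqref{eq:G3}, the times $l,l',l''$ may coincide. In all cases, the conditional $L^2$ norms of the last two polynomials are at most
\[
 Cd^{-1}\big(\|T[v_j,\cdot,\cdot]\|_F+|v_j||\tr T|\big)\quad\text{and}\quad Cd^{-3/2}\big(\|T\|_F+|\tr T|\big).
\]
It remains to use \eqref{eq:Z} together with $\|Z[x,\cdot,\cdot]\|_F\le\sqrt d\,\|Z\||x|$ and $\|Z\|_F\le d\|Z\|$.

All pathwise statements below assume \eqref{eq:G1}--\eqref{eq:G3}. By Cauchy--Schwarz, \eqref{eq:G2} implies
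\begin{equation}\label{eq:CS}
 |\av{g\,\xi_k}|\le\sqrt{2/d}\,\max\nolimits_i|g^i|
\end{equation}
for all real numbers $g^i$, however they depend on the noise. The next lemma is uniform in the same sense.

\begin{lemma}\label{lem:shell}
Let $z=v_j$ satisfy $|z|\le2$, and fix an agent $i$. Consider
\[
 y=\sum\nolimits_lc_l\xi^i_l+\Delta,\qquad y'=\sum\nolimits_lc'_l\xi^i_l+\Delta',
\]
where $j<l\le\min(j+J,n)$, $|c_l|,|c'_l|\lesssim R$ and $|\Delta|,|\Delta'|\lesssim s$, with scales evaluated at $z$. Then
\[
 |f(z+y)-f(z+y')|\lesssim B\Big(\frac{\max_l|c_l-c'_l|}R+\frac{|\Delta|+|\Delta'|}s\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:G1}, every such $y$ has $|y|\lesssim R$ and $|u\cdot y|\lesssim s$. Hence \eqref{eq:sc1} gives
\[
 s\,|\nabla f(z+y)-\nabla f(z)|\lesssim s\,(L^4R+Ls+\|Z\|LR)\le3d^{-3/2}.
\]
Thus $|\nabla f(z+y)|\lesssim B/s$, which accounts for removing $\Delta$ and $\Delta'$. When $\Delta=0$, \eqref{eq:G3} gives
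\begin{align*}
 |\nabla f(z+y)\cdot\xi^i_l|&\lesssim|\nabla f(z)\cdot\xi^i_l|+L^4R+|T[z,y,\xi^i_l]|+|T[y,y,\xi^i_l]|\\
 &\lesssim d^{-1/2}|\nabla f(z)|+L^4R+d^{-3/4}LR\lesssim B/R .
\end{align*}
Integrate along the segment from $(c_l)$ to $(c'_l)$.
\end{proof}

\begin{lemma}\label{lem:apriori}
Let $0\le k\le n$, and suppose that the times $0,\dots,k-1$ are regular. Then, with scales at $v_{k-1}$,
\[
 |F^i_k|\lesssim B,\qquad |a^i_k-a|\lesssim\eta,\qquad |v_k-v_{k-1}|+|m_k-v_k|\lesssim\eta s,
\]
and $|\av{gY_k}|\lesssim s\max_i|g^i|$ for all real numbers $g^i$. In particular, {\rm(R3)} holds at time $k$.
\end{lemma}

\begin{proof}
Put $j=\max(k-J,-1)$ and $z=v_j$. By (R3) and slow variation, $v_j,\dots,v_{k-1}$ lie within $\tO(s)$ of $z$. Iterating \eqref{eq:step} gives
\begin{equation}\label{eq:rep}
 X^i_k-v_{k-1}=\sum_{l=j+1}^kc^i_l\xi^i_l+\pi^i_jY^i_j-\sum_{l=j+1}^{k-1}\pi^i_l(v_l-v_{l-1}),
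\end{equation}
where $\pi^i_l=a^i_l\cdots a^i_{k-1}$, $\pi^i_k=1$ and $c^i_l=\kappa r^i_{l-1}\pi^i_l=O(R)$. The term $\pi^i_jY^i_j$ vanishes if $j=-1$, and otherwise has norm at most $2(1-\tau/4)^J\le d^{-10}$. Therefore $X^i_k=z+\sum_lc^i_l\xi^i_l+\tO(s)$, and Lemma~\ref{lem:shell} yields $|f(X^i_k)-f(z)|\lesssim B$. Since $\alpha\le1/\e$, the normalized weights satisfy
\[
 w^i_k:=e^{-\alpha f(X^i_k)}/\av{e^{-\alpha f(X_k)}}=1+\tO(\eta).
\]

Suppose for the moment that $|v_k-v_{k-1}|\le s(v_{k-1})$. Then $|f(v_k)-f(z)|\lesssim B$ by Lemma~\ref{lem:shell}, which gives the bounds on $F^i_k$ and $a^i_k$. Also $Y^i_k=\sum_lc^i_l\xi^i_l+\tO(s)$, so \eqref{eq:CS} gives the bound on $\av{gY_k}$.

If $k\ge1$, the preceding two paragraphs apply at the regular time $k-1$. If $k=0$, the terms containing $Y_{k-1}$ below are absent. Using $\av{w_{k-1}Y_{k-1}}=0$, we obtain from \eqref{eq:step}
\[
 v_k-v_{k-1}=\av{(w_ka_{k-1}-aw_{k-1})Y_{k-1}}+\kappa\av{(w_k-1)r_{k-1}\xi_k}+\kappa\av{r_{k-1}\xi_k}.
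\]
The first two terms are $\tO(\eta s)$, and the last is $O(RN^{-1/2})=O(d^{-2}s)$. This proves the bound on $v_k-v_{k-1}$ and justifies the temporary assumption. Finally, $m_k-v_k=\av{(1-w_k)Y_k}=\tO(\eta s)$.

Only (R1)--(R3) were carried over from earlier times, so the implied constants do not grow with $k$.
\end{proof}

\subsection{The free dynamics}
Over $J$ steps, an agent is close to the Markov chain
\begin{equation}\label{eq:free}
 y_{l+1}=ay_l+\kappa|y_l|\xi_{l+1},
\end{equation}
which involves neither $f$ nor the other agents. This chain remembers its length but forgets its direction.

\begin{lemma}\label{lem:free}
Let $|z|\le2$ and $R/2\le|y_0|\le2R$, where $R=R(z)$. Put $\bar F=f(z+y_J)-f(z)$ and $\rho=|y_J|$. For every fixed $q\ge2$:
\begin{enumerate}
\item[(a)] $\E\rho^q=(1+o(1))|y_0|^q$ and $\|\bar F\|_{L^q}\le C_qd^{-5/4}$.
\item[(b)] $\E\bar F\ge1.5\psi$ if $|y_0|\ge1.4R$, and $\E\bar F\le0.6\psi$ if $|y_0|\le0.7R$.
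\item[(c)] Up to an error $O(d^{-10})$,
\[
 \E[\bar Fy_J]=\frac{\E\rho^2}d\nabla f(z)+\frac1d\Big(\frac{2d+8}{d+2}|z|^2\,\E\rho^4+\E\rho^6\Big)z-\frac{\E\rho^4}{d(d+2)}\tr T .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The ratios $|y_{l+1}|/|y_l|$ are independent copies of $|a\mathbf e_1+\kappa\xi|$. Since $a^2+\kappa^2=1$, their $q$-th moments are $1+O(d^{-1/2})$. This gives the first part of (a).

Next we use a parallel coupling. Let $y'_0$ be uniform on the sphere of radius $|y_0|$ and independent of the noise. Given $|y'_l|=|y_l|$, choose a plane containing both vectors, with orthogonal projection $\Pi_l$. Let $Q_l$ rotate this plane so that $Q_ly_l=y'_l$, and fix its orthogonal complement. Drive the second chain with $Q_l\xi_{l+1}$. Then $y'_{l+1}=Q_ly_{l+1}$, so the lengths remain equal, and
\[
 |y'_{l+1}-y_{l+1}|\le(a+\kappa|\Pi_l\xi_{l+1}|)\,|y'_l-y_l| .
\]
The conditional $L^q$ norm of the first factor is at most $a+C_qd^{-1/2}\le1-\tau/4$. The second chain is a copy of \eqref{eq:free}, so $U=y'_J$ is rotation invariant. Moreover, $|U|=\rho$ and $\|U-y_J\|_{L^q}\le d^{-10}$ for every fixed $q$. By H\"older's inequality, replacing $y_J$ by $U$ changes $\bar F$ and $\bar Fy_J$ by $O(d^{-10})$ in $L^q$.

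Given $\rho$, the vector $U$ is uniform on a sphere. Its odd moments vanish, and
\[
 \E[U_iU_j\mid\rho]=\frac{\rho^2}d\delta_{ij},\qquad \E[U_iU_jU_kU_l\mid\rho]=\frac{\rho^4(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})}{d(d+2)} .
\]
Expanding $|z+U|^6=(|z|^2+\rho^2+2z\cdot U)^3$ and the cubic part of $f$ gives (c), as well as
\begin{equation}\label{eq:mean}
 \E[f(z+U)-f(z)\mid\rho]=\frac{(|z|^2+\rho^2)^3-|z|^6}6+\frac{2\rho^2|z|^2(|z|^2+\rho^2)}d-\frac{\rho^2}d\,z\cdot\tr T .
\end{equation}

Write $|y_0|=xR$ and $\Psi(x)=\frac16((|z|^2+x^2R^2)^3-|z|^6)$. Then $\Psi(1)=\psi$, and $\Psi(x)/x^2$ is nondecreasing. The first two terms of \eqref{eq:mean} have expectations $(1+o(1))\Psi(x)$ and $O(\psi/d)$. Since $|\tr T|\le2c_0d^{1/4}$, the third has expectation at most $13c_0x^2\psi$ in modulus, by \eqref{eq:sc1}. This proves (b).

Similarly, \eqref{eq:mean} has $L^q$ norm at most $C_qd^{-3/2}$. On the unit sphere, the map $e\mapsto f(z+\rho e)$ has Lipschitz constant at most $C\rho(L+\rho)^2(1+\rho)^3$, whose $L^q$ norm is at most $C_qRL^2\le C_qd^{-3/4}$. Now (P3) gives the second part of (a).
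\end{proof}

Part (c) is an instance of the familiar formula for the gradient of a ball average used in derivative-free optimization \cite{FKM}.

For $J\le k\le n$, start \eqref{eq:free} from $Y^i_{k-J}$ and drive it with $\xi^i_{k-J+1},\dots,\xi^i_k$. Denote its endpoint by $\bar Y^i_k$, and set
\[
 \bar F^i_k=f(v_{k-J}+\bar Y^i_k)-f(v_{k-J}).
\]
If the time $k-J$ is not regular, set $\bar Y^i_k=0$ and $\bar F^i_k=0$ instead. Define also
\[
 \zeta^i_k=a\kappa\,\hat Y^i_k\cdot\xi^i_{k+1}+\frac{\kappa^2}2\big(|\xi^i_{k+1}|^2-1\big),\qquad D^i_k=\zeta^i_k-\frac{a\tau}{\sqrt\pi\,\e}\big(\bar F^i_k-\E_{k-J}\bar F^i_k\big),
\]
where $\zeta^i_k$ makes sense for all $k\ge0$. With overwhelming probability, for all $i$ and $J\le k'\le k\le n$,
\begin{gather}
 \big|\av{\bar F_k\bar Y_k}-\E_{k-J}\av{\bar F_k\bar Y_k}\big|\le d^{-3}s(v_{k-J}),\label{eq:G4}\\
 \Big|\sum\nolimits_{j=k'}^{k-1}D^i_j\Big|\le d^{1/24}\sqrt{(k-k')/d}.\label{eq:G5}
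\end{gather}
Indeed, the $N$ summands in \eqref{eq:G4} are conditionally independent. By Lemma~\ref{lem:free}(a) and (P4), the left side has conditional $L^q$ norm at most $C_qd^{-5/4}RN^{-1/2}=C_qd^{-13/4}s$.

In \eqref{eq:G5}, the $\zeta^i_j$ are martingale differences of $L^q$ norm at most $C_qd^{-1/2}$. The remaining terms have $L^q$ norm at most $C_qd^{-7/12}$ and are martingale differences along each residue class of $j$ modulo $J$. The sum therefore has $L^q$ norm at most $C_q\sqrt{k-k'}\,(d^{-1/2}+\sqrt J\,d^{-7/12})$. Markov's inequality with arbitrary $q$ proves both claims. From now on we also assume \eqref{eq:G4} and \eqref{eq:G5}.

\begin{lemma}\label{lem:compare}
If $J\le k\le n$ and the times $0,\dots,k$ are regular, then
\[
 |F^i_k-\bar F^i_k|\lesssim\eta B,\qquad |\av{F_kY_k}-\av{\bar F_k\bar Y_k}|\lesssim\eta Bs .
\]
\end{lemma}

\begin{proof}
Fix an agent and drop its index. Let $z=v_{k-J}$, and index the free chain so that $y_{k-J}=Y_{k-J}$ and $y_k=\bar Y_k$. For $k-J\le l<k$, Lemma~\ref{lem:apriori} gives
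\[
 Y_{l+1}/r_l=a\hat Y_l+\kappa\xi_{l+1}+\tO(\eta),\qquad y_{l+1}/|y_l|=a\hat y_l+\kappa\xi_{l+1}.
\]
As long as $|\hat Y_l-\hat y_l|\le d^{-1/2}$, both vectors have length $1+o(1)$ by \eqref{eq:G1}. The inequality $|\hat x-\hat y|\le|x-y|/\min(|x|,|y|)$ then yields
\[
 |\hat Y_{l+1}-\hat y_{l+1}|\le(1-\tau/4)\,|\hat Y_l-\hat y_l|+\tO(\eta).
\]
Since $\eta\le Cd^{-7/12}$, induction gives $|\hat Y_l-\hat y_l|\lesssim\eta$ throughout. Multiplying the length ratios over at most $J$ steps, we get $|y_l|/r_l=1+\tO(\eta)$.

Thus the coefficients $\bar c_l=\kappa|y_{l-1}|a^{k-l}$ differ from the $c_l$ in \eqref{eq:rep} by $\tO(\eta R)$. Furthermore, by \eqref{eq:rep} and Lemma~\ref{lem:apriori},
\[
 Y_k=\sum\nolimits_lc_l\xi_l+\tO(\eta s),\qquad \bar Y_k=\sum\nolimits_l\bar c_l\xi_l+\tO(\eta s),\qquad v_k=z+\tO(\eta s).
\]
Lemma~\ref{lem:shell} now gives the first claim, and hence $|\bar F_k|\lesssim B$. For the second, write
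\[
 \av{F_kY_k}-\av{\bar F_k\bar Y_k}=\av{(F_k-\bar F_k)Y_k}+\sum\nolimits_l\av{\bar F_k(c_l-\bar c_l)\xi_l}+\tO(\eta Bs).
\]
Bound the first term by Lemma~\ref{lem:apriori} and the sum by \eqref{eq:CS}.
\end{proof}

\subsection{The radius of the swarm}

\begin{proposition}\label{prop:radius}
If $0\le k\le n$ and the times $0,\dots,k-1$ are regular, then {\rm(R2)} holds at time $k$.
\end{proposition}

\begin{proof}
Fix an agent and put $x_j=r_j/R(v_j)$. For $0\le j<k$, Lemma~\ref{lem:apriori} and \eqref{eq:sc2} give $|v_{j+1}-v_j|\lesssim d^{-13/12}R$. Squaring \eqref{eq:step} and using \eqref{eq:G1}, we find
\[
 r_{j+1}^2/r_j^2=1+2\zeta_j+2a(a_j-a)+\tO(1/d).
\]
The increment of $\log R(v_j)$ is also $\tO(1/d)$. Taylor expansion of $H^\e$ at zero therefore gives
\begin{equation}\label{eq:logx}
 \log\frac{x_{j+1}}{x_j}=\zeta_j-\frac{a\tau}{\sqrt\pi\,\e}(F_j-\psi)+\tO(1/d).
\end{equation}
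In particular, each increment is $\tO(d^{-1/2})$, so $\log x_j$ changes by $o(1)$ over $J$ steps. Also $x_0=1+o(1)$. For $j\ge J$, Lemma~\ref{lem:compare} turns \eqref{eq:logx} into
\[
 \log\frac{x_{j+1}}{x_j}=D_j-\frac{a\tau}{\sqrt\pi\,\e}\big(\E_{j-J}\bar F_j-\psi\big)+\tO(1/d).
\]

Suppose that $x_k>2$, and let $k'<k$ be the last time with $x_{k'}\le3/2$. Then $k'\ge J$, and $x_{j-J}\ge1.4$ for $k'\le j<k$. Since $\psi/\e=d^{-5/6}/6$, Lemma~\ref{lem:free}(b) and \eqref{eq:G5} imply
\[
 \log\tfrac43\le d^{1/24}\sqrt{(k-k')/d}-c\,d^{-5/6}(k-k')\le Cd^{-1/12},
\]
which is false for large $d$. If $x_k<1/2$, take the last time $k'$ with $x_{k'}\ge2/3$. Then $x_{j-J}\le0.7$ for $k'\le j<k$, and the other half of Lemma~\ref{lem:free}(b) gives the same contradiction.
\end{proof}

\subsection{The motion of the mean}

\begin{proposition}\label{prop:mean}
If $J\le k<n$ and the times $0,\dots,k$ are regular, then
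\begin{equation}\label{eq:rec}
 m_{k+1}=m_k-h_k\big(\nabla f(m_k)+\theta_km_k-b_k\tr T+e_k\big),
\end{equation}
where, with scales at $m_k$, the scalars $h_k,b_k,\theta_k$ and the vector $e_k$ satisfy
\begin{equation}\label{eq:coef}
\begin{gathered}
 h_k\asymp d^{-11/6}L^{-4},\qquad s^2/5\le b_k\le5s^2,\qquad 0\le\theta_k\le17L^2R^2,\\
 |e_k|\lesssim d^{-7/12}|\nabla f(m_k)|+d^{-13/12}L^2 .
\end{gathered}
\end{equation}
\end{proposition}

\begin{proof}
The definition of $v_k$ says that $\av{e^{-\alpha F_k}Y_k}=0$. Averaging \eqref{eq:cbo} thus gives
\[
 m_{k+1}-m_k=-\tau\av{\phi(F_k)Y_k}+\kappa\av{r_k\xi_{k+1}},\qquad \phi(x)=H^\e(x)-\tfrac12e^{-\alpha x}.
\]
For $|x|\le\e$ we have $\phi(x)=\gamma x+O(x^2/\e^2)$, with $\gamma=(\sqrt\pi\,\e)^{-1}+\alpha/2\asymp1/\e$. By \eqref{eq:G2}, the noise term is $O(d^{-2}s)=O(\eta^2s)$. Lemmas~\ref{lem:apriori} and~\ref{lem:compare} and the bound \eqref{eq:G4} therefore yield
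\[
 m_{k+1}-m_k=-\tau\gamma\,\E_{k-J}\av{\bar F_k\bar Y_k}+\tO(\eta^2s).
\]
Apply Lemma~\ref{lem:free}(c) with $z=v_{k-J}$. With $M_q=\E_{k-J}\av{|\bar Y_k|^q}$, set
\[
 h_k=\frac{\tau\gamma M_2}d,\qquad b_k=\frac{M_4}{(d+2)M_2},\qquad \theta_k=\frac{2d+8}{d+2}|z|^2\frac{M_4}{M_2}+\frac{M_6}{M_2}.
\]
By (R2) and Lemma~\ref{lem:free}(a), we have $h_k\asymp s^2/\e$, and the first line of \eqref{eq:coef} follows.

We have obtained \eqref{eq:rec} with $z$ in place of $m_k$ inside the bracket, and with an error $e_k=\tO(\eta B/s)$. Since $|m_k-z|\lesssim\eta s$, replacing $z$ by $m_k$ adds $\tO(L\eta s)$. This is again $\tO(\eta B/s)$ by \eqref{eq:sc2}. Finally,
\[
 \frac{\eta B}s\le\frac2\e\Big(s|\nabla f|^2+\frac{d^{-3}}s\Big)\le C\big(d^{-7/12}|\nabla f|+d^{-13/12}L^2\big).\qedhere
\]
\end{proof}

Near the origin, the error $e_k$ is $\tO(d^{-19/12})$, while the useful force $b_ku$ has size $d^{-3/2}$. This margin is what the next section needs.

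\section{The Deterministic Recursion}\label{sec:det}

\subsection{The landscape near the signal}

\begin{lemma}\label{lem:land}
For large $d$, the function $f$ has a unique global minimizer $x_*$, and $|x_*-u|\le2\|Z\|$. Moreover,
\[
 \nabla f(x)\cdot(x-x_*)\ge c|x-x_*|^2\qquad\text{whenever }|x-u|\le0.6 .
\]
\end{lemma}

\begin{proof}
Up to a constant, $f=f_0-\frac13Z[x,x,x]$, where
\[
 f_0(x)=\tfrac16(|x|^3-1)^2+\tfrac13\big(|x|^3-(u\cdot x)^3\big).
\]
Global minimizers exist by coercivity. Comparing with $u$, each satisfies $f_0(x)\le\frac13\|Z\|(1+|x|^3)$ and so lies within $o(1)$ of $u$. Since $\nabla^2f_0(u)=I+2u\otimes u$, we have $\nabla^2f\ge I/2$ on a ball around $u$ of absolute radius $c_1$. This gives uniqueness, the bound $|x_*-u|\le2|\nabla f(u)|\le2\|Z\|$, and the last claim inside that ball.

For $c_1\le|x-u|\le0.6$, put $t=u\cdot x\ge0.4$ and $w=|x|^2\ge t^2$. Then
\[
 \nabla f(x)\cdot(x-x_*)=w^3-tw^2+t^2(1-t)+o(1).
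\]
If $t<2/3$, minimizing the polynomial over $w\ge0$ gives $t^2(1-31t/27)>0$. If $t\ge2/3$, the polynomial is strictly increasing in $w\ge t^2$ and equals $t^2(t-1)(t^3-1)$ at $w=t^2$. So it is positive unless $x=u$. Compactness in $(t,w)$ gives a lower bound independent of $d$.
\end{proof}

\subsection{The motion caused by the noise tensor}
The force $\tr Z$ may exceed $u$ by a factor of order $d^{1/4}$, and the coefficients in \eqref{eq:rec} depend on $u$. The next lemma confines the resulting displacement to a small subspace that does not depend on $u$. Its proof is the usual expansion of a quadratic recursion in binary trees.

\begin{lemma}\label{lem:tree}
There is a subspace $V$, depending only on $Z$ and with $\dim V\le d^{1/4}$, with the following property. Let $\delta_j\ge0$ and $0\le\tilde b_j\le6$ be arbitrary, and let
\begin{equation}\label{eq:y}
 y_J=0,\qquad y_{j+1}=y_j+\delta_j\big(Z[y_j,y_j]+\tilde b_j\tr Z\big).
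\end{equation}
Whenever $\sum_{l=J}^{j-1}\delta_l\le13$, we have $|y_j|\le100c_0d^{1/4}$ and $\operatorname{dist}(y_j,V)\le d^{-1/4}$.
\end{lemma}

\begin{proof}
Let $V_1$ be spanned by $\tr Z$. For $p\ge2$, let $V_p$ be spanned by the vectors $Z[x,y]$ with $x\in V_q$, $y\in V_{p-q}$ and $1\le q<p$. Then $\dim V_p\le K_p$, where $K_1=1$ and $K_p=\sum_qK_qK_{p-q}\le4^{p-1}$ are Catalan numbers.

By induction on $j$, the vector $y_j$ is the finite sum of the vectors $y_j^{(p)}\in V_p$ given by
\[
 y_j^{(1)}=\sum_{l=J}^{j-1}\delta_l\tilde b_l\tr Z,\qquad y_j^{(p)}=\sum_{l=J}^{j-1}\delta_l\sum_{q=1}^{p-1}Z\big[y_l^{(q)},y_l^{(p-q)}\big].
\]
Induction on $p$ and \eqref{eq:Z} give
\[
 |y_j^{(p)}|\le K_p(13\|Z\|)^{p-1}(78|\tr Z|)^p\le78c_0d^{1/4}\,16^{-(p-1)} .
\]
Summing over $p$ proves the first bound. Let $p_0$ be the largest integer with $4^{p_0}\le d^{1/4}$, and take $V=V_1+\dots+V_{p_0}$. Then $\dim V\le d^{1/4}$, and the terms with $p>p_0$ sum to at most $1600c_0d^{-1/4}$ in norm.
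\end{proof}

With $P_V$ the orthogonal projection onto $V$, define
\[
 \mathcal U_Z=\{u:\ |u|=1,\ |P_Vu|\le d^{-1/3}\}.
\]
The mean of $|P_Vu|$ over the sphere is at most $d^{-3/8}$. By (P3), the set $\mathcal U_Z$ has the measure stated in Theorem~\ref{thm:main}. For $u\in\mathcal U_Z$, the vectors in Lemma~\ref{lem:tree} satisfy
\begin{equation}\label{eq:uy}
 |u\cdot y_j|\le2d^{-1/12}.
\end{equation}

\subsection{Convergence to the global minimizer}

\begin{proposition}\label{prop:det}
Let $u\in\mathcal U_Z$ and $J\le k\le n$. Suppose that $|m_J|\le1/d$ and that \eqref{eq:rec}--\eqref{eq:coef} hold at the times $J,\dots,k-1$. Then $|m_k|\le1.6$. If $k=n$, then also $|m_n-x_*|\lesssim d^{-13/12}$.
\end{proposition}

\begin{proof}
We follow the sequence through three stages, stopping at time $k$ if that comes first. Note that $L^2R^2\le1/d$ and $s\le d^{-3/4}$ by \eqref{eq:sc1}.

\smallskip\noindent{\em Stage 1: leaving the origin.} Put
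\[
 \mu_j=d^{3/4}m_j,\qquad \delta_j=d^{-3/4}h_j,\qquad \tilde b_j=d^{3/2}b_j .
\]
While $|\mu_j|\le2d^{1/4}$, both $L$ and $R$ equal $(1+o(1))d^{-1/4}$. Hence $\delta_j\asymp d^{-19/12}$ and $1/6\le\tilde b_j\le6$, and \eqref{eq:rec} becomes
\[
 \mu_{j+1}=\mu_j+\delta_j\big(T[\mu_j,\mu_j]+\tilde b_j\tr T+\tilde e_j\big),\qquad |\tilde e_j|\le18d^{-1/4}|\mu_j|+\tO(d^{-1/12}).
\]
Let $y_j$ solve \eqref{eq:y} with these coefficients. Set $\nu_j=\mu_j-y_j$, $p_j=u\cdot\nu_j$ and $S_j=\sum_{l=J}^{j-1}\delta_l$. Subtracting the two recursions gives
\begin{gather*}
 \nu_{j+1}=\nu_j+\delta_j\big((p_j^2+\tilde b_j)u+g_j\big),\\
 g_j=Z[2y_j+\nu_j,\nu_j]+\big((u\cdot\mu_j)^2-p_j^2\big)u+\tilde e_j .
\end{gather*}
If also $S_j\le13$, then Lemma~\ref{lem:tree} and \eqref{eq:uy} yield
\[
 |g_j|\le200c_0^2|\nu_j|+1800c_0+o(1)(1+|\nu_j|^2)\le10^{-3}(1+|\nu_j|^2).
\]

We claim that, up to and including the first time at which $p_j\ge d^{1/4}$,
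\begin{equation}\label{eq:claim}
 p_j\ge p_J,\qquad |\nu_j-p_ju|\le\tfrac1{10}(1+p_j),\qquad \arctan p_j-\arctan p_J\ge S_j/8 .
\end{equation}
This holds at $j=J$, since $|\nu_J|\le d^{-1/4}$. Suppose it holds at a time $j$ with $p_j<d^{1/4}$. Then $S_j\le4\pi+o(1)<13$, and consequently $|\mu_j|\le2d^{1/4}$ and $|g_j|\le(1+p_j^2)/900$. It follows that
\[
 \tfrac17\delta_j(1+p_j^2)\le p_{j+1}-p_j\le7\delta_j(1+p_j^2)=o(1).
\]
The component of $\nu_j$ orthogonal to $u$ changes by at most $(p_{j+1}-p_j)/100$, and $\arctan p_j$ grows by at least $\delta_j/8$. This proves \eqref{eq:claim} at $j+1$.

Since $S_j<13$, the stage ends after $O(d^{19/12})$ steps. Write $t_j=u\cdot m_j$ and $m_j^\perp=m_j-t_ju$. At the end of the stage, $t_j=(1+o(1))d^{-1/2}$ and $|m_j^\perp|\le t_j/5$.

\smallskip\noindent{\em Stage 2: growth along the signal.} Suppose that $\frac12d^{-1/2}\le t_j<\frac12$ and $|m_j^\perp|\le t_j/5$. The quantities
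\[
 |Z[m_j,m_j]|\le Cd^{-1/4}t_j^2,\qquad b_j|\tr T|\le Cd^{-5/4},\qquad \theta_j|m_j|\le Ct_j/d
\]
and $|e_j|\lesssim d^{-7/12}t_j^2+d^{-19/12}$ are all $o(t_j^2)$. Thus
\[
 m_{j+1}=(1-h_j|m_j|^4)\,m_j+h_jt_j^2\,(u+o(1)),
\]
where $h_j|m_j|^4$ and $h_jt_j^2$ are $o(1)$. Since $|m_j|^4t_j\le t_j^2/7$, we get $t_{j+1}-t_j\ge h_jt_j^2/2$. The norm $|m_j^\perp|$ increases by at most $o(h_jt_j^2)$, so the condition $|m_j^\perp|\le t_j/5$ persists.

Moreover, $L^4\le C(t_j^4+1/d)\le Ct_j$, and hence $t_{j+1}\ge(1+cd^{-11/6})t_j$. After $O(d^{11/6}\log d)$ steps, $t_j$ reaches $\frac12$ with overshoot $o(1)$. At that time, $|m_j-x_*|\le0.55$.

\smallskip\noindent{\em Stage 3: approaching the minimizer.} If $|m_j-x_*|\le0.55$, then $|m_j-u|\le0.6$, $L\asymp1$ and $h_j\asymp d^{-11/6}$. In addition, $|\nabla f(m_j)|\le C|m_j-x_*|$ and
\[
 \theta_j|m_j|+b_j|\tr T|+|e_j|\lesssim d^{-13/12}+d^{-7/12}|m_j-x_*| .
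\]
Lemma~\ref{lem:land} therefore gives
\[
 |m_{j+1}-x_*|\le(1-ch_j)\,|m_j-x_*|+h_j\,\tO(d^{-13/12}).
\]
The sequence stays in this ball. After $O(d^{11/6}\log d)$ further steps, it is and remains within $\tO(d^{-13/12})$ of $x_*$.

The three stages together take $o(d^2)$ steps, and $|m_j|\le1.6$ in each of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The statements about $x_*$ are in Lemma~\ref{lem:land}. Let $u\in\mathcal U_Z$. We work on the event where \eqref{eq:G1}--\eqref{eq:G3}, \eqref{eq:G4} and \eqref{eq:G5} hold, which has probability at least $1-d^{-10}$ for large $d$.

Let $0\le k\le n$, and assume that all earlier times are regular. Lemma~\ref{lem:apriori} gives (R3) at time $k$, and Proposition~\ref{prop:radius} gives (R2). If $k\le J$, summing the increments in Lemma~\ref{lem:apriori} gives $|v_k|+|m_k|\lesssim d^{-4/3}$. This implies (R1), and for $k=J$ also $|m_J|\le1/d$. If $k>J$, Propositions~\ref{prop:mean} and~\ref{prop:det} give $|m_k|\le1.6$, and (R1) follows from $|v_k-m_k|=o(1)$. By induction, all times up to $n$ are regular.

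Proposition~\ref{prop:det} and Lemma~\ref{lem:apriori} now give $|v_n-x_*|\lesssim d^{-13/12}$, which is at most $1/d$ for large $d$. Finally, $|v_n|=1+o(1)$ implies $R(v_n)=(3^{-1/2}+o(1))d^{-3/4}$, and (R2) gives the bound for the individual agents.
\end{proof}

\section{Conclusion}\label{sec:concl}

With the parameters \eqref{eq:par} and in large dimension, the original CBO scheme solves third-order tensor PCA at polynomial cost down to signal-to-noise ratios of order $d^{3/4}$. The regularized Heaviside factor keeps the swarm from collapsing and adapts its radius to the landscape, so that averaging over the agents performs a continuation method without any schedule.

Our proof needs a diffusion coefficient very close to the value at which drift and noise balance for $H^\e=\frac12$. We do not know whether the same threshold is reached over a dimension-independent range of $d\sigma^2/\lambda$, or without the Heaviside factor. Tensors of higher order and the smallest sufficient number of agents are also left open.

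\end{document}
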